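\documentclass{amsart}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{remark}{Remark}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\bq}{\mathbf{q}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\Qad}{\mathbf{Q}_{ad}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\Vh}{\mathbb{V}(\mathcal{T}_h)}

\begin{document}

\title[Error bounds for fractional control with Dirac measures]
{A short proof of error bounds for the optimal control of fractional diffusion with Dirac measures}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We give a short proof of the error bounds of Ot\'arola and Salgado for the optimal control of the spectral fractional Laplacian $(-\Delta)^s$ by point sources, on a convex polytope in dimension $d \in \{2,3\}$ and for $s \in (\frac d4,1)$. Their scheme replaces $\lambda^{-s}$ by a smaller rational function $r(\lambda)$. We observe that, for square integrable data, the finite element error is controlled by the single value $r(h^{-2}) \leq h^{2s}$. No earlier error estimate for fractional diffusion is used. We obtain the endpoint rate $h^{2s-d/2}$ for the control and the state, provided that the truncation parameter of the scheme is at least an explicit multiple of $|\log h|$. This multiple cannot be lowered in general.
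\end{abstract}

\maketitle

\section{Introduction}
\label{sec:introduction}

Fix $d \in \{2,3\}$, an exponent $s \in (\frac d4,1)$, a bounded open convex polytope $\Omega \subset \mathbb{R}^d$, and a set $\calD \subset \Omega$ of $\ell$ points. For $u_\Omega \in L^2(\Omega)$ and $\alpha>0$, we are interested in minimizing
\begin{equation}\label{eq:cost}
  J(u,\bq) \coloneqq \frac12 \|u-u_\Omega\|_{L^2(\Omega)}^2
  + \frac\alpha2 \sum_{z \in \calD} q_z^2
\end{equation}
among the pairs $(u,\bq)$ that satisfy
\begin{equation}\label{eq:state}
  (-\Delta)^s u = \sum_{z\in\calD} q_z \delta_z \quad \text{in } \Omega,
  \qquad
  \bq \in \Qad \coloneqq \prod_{z \in \calD} [a_z,b_z].
\end{equation}
Here $(-\Delta)^s$ is the spectral power of the Dirichlet Laplacian, and $a_z<b_z$ are real numbers.

Ot\'arola and Salgado \cite{OScontrol} discretize this problem by mollifying the sources and applying the finite element scheme of Salgado and Sawyer \cite{SS}. Their main result \cite[Theorem 5]{OScontrol} bounds the error in the control, and the $L^2$-error in the state, by a multiple of $h^{s+\theta-d/2}$, where $h$ is the mesh size and $\theta \in (\frac d2-s,s)$. Its proof rests on three results from other papers. Two are adapted from \cite{OSmeasure}: an inf-sup theory for the state equation, and a mollification estimate in negative norms. The third is the main theorem of \cite{SS}, where the scheme is analyzed as a quadrature for the Balakrishnan integral.

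The proof given here uses none of these results. The scheme is a sum, with positive weights $\psi_k$, of Galerkin solutions of the equations $-\Delta w + \Upsilon_k w = f$. For $f$ of unit norm, the $k$-th Galerkin error is at most a multiple of $1/(h^{-2}+\Upsilon_k)$. The weighted sum of these errors is thus controlled by the rational function that defines the scheme:
\[
  \sum_k \frac{\psi_k}{h^{-2}+\Upsilon_k} = r(h^{-2}) \leq h^{2s}.
\]
This inequality, and the accuracy of $r(\lambda)$ as an approximation of $\lambda^{-s}$, are both read off from one classical partial fraction expansion. Neither fractional powers of the discrete Laplacian nor a quadrature analysis are needed. The Dirac measures are then handled by H\"older continuity, and one inequality bounds the errors in the control and the state together. Besides textbook properties of Bessel functions, we quote only a Sobolev embedding and the $L^2$-error estimate for the Poisson problem.

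The outcome, Theorem~\ref{thm:main}, contains the endpoint rate $h^{2s-d/2}$. It also makes one hypothesis precise. In \cite{OScontrol} the truncation parameter is chosen as $\calY \eqsim 2s|\log h|$, with unspecified constants. These constants cannot be arbitrary, and our theorem covers every choice for which the bounds of \cite{OScontrol} hold for all data; see Remark~\ref{rem:truncation}.

Several ingredients have antecedents. For $d=2$, the endpoint rate for the state equation is obtained in \cite{OSmeasure}, from which we also take the comparison with a mollified problem. Viewing diagonalization schemes as rational approximations is due to Hofreither \cite{Hofreither}. Our sum over $k$ is a discrete counterpart of estimating resolvent errors under the Balakrishnan integral; see \cite{BP} and, for earlier work on discrete fractional powers, \cite{MU}. The exponential decay of the truncation error goes back to \cite{NOS}. Adding the continuous and discrete variational inequalities is the standard argument of variational discretization \cite{Hinze}, and is used in \cite{OScontrol} as well.

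\section{Notation and preliminaries}
\label{sec:notation}

The inner product and norm of $L^2(\Omega)$ are $(\cdot,\cdot)$ and $\|\cdot\|$. The latter symbol also stands for the norm of an operator from $\mathbb{R}^\ell$ to $L^2(\Omega)$, and $|\cdot|$ is the Euclidean norm. Constants hidden in $\lesssim$, $\gtrsim$, and $\eqsim$ never depend on the discretization parameters $h$, $\calY$, $K$, and $\varepsilon$. Throughout,
\[
  \sigma \coloneqq 2s-\tfrac d2 \in (0,1).
\]

Let $A=-\Delta$ be the Dirichlet Laplacian in $L^2(\Omega)$, with eigenvalues $0<\lambda_1 \leq \lambda_2 \leq \cdots$ and orthonormal eigenfunctions $\varphi_n$. For a bounded function $g$ on the spectrum and for $\beta \geq 0$, we put
\[
  g(A)w \coloneqq \sum_{n=1}^\infty g(\lambda_n)(w,\varphi_n)\varphi_n,
  \qquad
  \|w\|_{\mathbb{H}^\beta(\Omega)}^2 \coloneqq \sum_{n=1}^\infty \lambda_n^\beta (w,\varphi_n)^2 .
\]
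The space $\mathbb{H}^\beta(\Omega)$ consists of those $w \in L^2(\Omega)$ for which this norm is finite.

By convexity, $\mathbb{H}^2(\Omega) = H^2(\Omega)\cap H_0^1(\Omega)$ \cite[Theorem 3.2.1.2]{Grisvard}. Interpolation gives $\mathbb{H}^\beta(\Omega) \hookrightarrow H^\beta(\Omega) \cap H_0^1(\Omega)$ for $\beta \in (1,2)$. Hence, if $w$ is extended by zero, the Sobolev embedding theorem \cite[Chapters 4 and 7]{AF} yields
\begin{equation}\label{eq:holder}
  \|w\|_{C^{0,\beta-d/2}(\mathbb{R}^d)} \lesssim \|w\|_{\mathbb{H}^\beta(\Omega)},
  \qquad \beta \in (\tfrac d2,2).
\end{equation}
In particular, $\|A^{-s}f\|_{C^{0,\sigma}(\mathbb{R}^d)} \lesssim \|f\|$ for $f \in L^2(\Omega)$.

\section{The optimal control problem}
\label{sec:control}

In view of \eqref{eq:holder} and the Riesz representation theorem, the identity
\begin{equation}\label{eq:S}
  (\bS\bq,f) = \sum_{z\in\calD} q_z \,(A^{-s}f)(z)
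  \qquad \forall f \in L^2(\Omega)
\end{equation}
defines a bounded linear map $\bS:\mathbb{R}^\ell \to L^2(\Omega)$. We call $u = \bS\bq$ the state associated with $\bq$.

\begin{remark}[notion of solution]
In \cite{OScontrol} one fixes $\theta \in (\frac d2-s,s)$ and seeks $u \in \mathbb{H}^{s-\theta}(\Omega)$ with $\sum_n \lambda_n^s (u,\varphi_n)(v,\varphi_n) = \sum_z q_z v(z)$ for all $v \in \mathbb{H}^{s+\theta}(\Omega)$. The choices $v=\varphi_n$ there and $f=\varphi_n$ in \eqref{eq:S} both give $(u,\varphi_n) = \lambda_n^{-s}\sum_z q_z\varphi_n(z)$. The two definitions therefore produce the same state, whatever the value of $\theta$.
\end{remark}

The function $\bq \mapsto J(\bS\bq,\bq)$ is a strictly convex quadratic, so it has exactly one minimizer $\bar\bq$ in the compact convex set $\Qad$. With $\bar u \coloneqq \bS\bar\bq$, differentiation along segments gives
\begin{equation}\label{eq:VI}
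  (\bar u-u_\Omega,\bS(\bq-\bar\bq)) + \alpha\,\bar\bq\cdot(\bq-\bar\bq) \geq 0
  \qquad \forall \bq \in \Qad.
\end{equation}

\section{Discretization}
\label{sec:discretization}

\subsection{The scheme for square integrable data}

Let $\{\mathcal{T}_h\}$ be a shape regular family of conforming simplicial meshes of $\Omega$, indexed by the largest element diameter. This includes the quasiuniform families of \cite{OScontrol}. Let $\Vh \subset H_0^1(\Omega)$ be the space of piecewise linear finite elements, and let $\Pi_h$ be the Ritz projection, that is, the projection onto $\Vh$ that is orthogonal for $(\nabla\cdot,\nabla\cdot)$. As $\Omega$ is convex, we have the Aubin--Nitsche estimate \cite[Section 3.2]{Ciarlet}
\begin{equation}\label{eq:ritz}
  \|w-\Pi_h w\| \lesssim h^2 \|Aw\| \qquad \forall w \in \mathbb{H}^2(\Omega).
\end{equation}

We write $J_\nu$ for the Bessel function of the first kind, $I_\nu$ and $\mathsf{K}_\nu$ for the modified Bessel functions, and $\eta_1<\eta_2<\cdots$ for the positive zeros of $J_{-s}$. The scheme of \cite{SS} depends on $\calY>0$ and $K \in \mathbb{N}$. Its nodes and weights are
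\begin{equation}\label{eq:weights}
  \Upsilon_k \coloneqq \frac{\eta_k^2}{\calY^2},
  \qquad
  \psi_k \coloneqq \frac{4\sin(\pi s)}{\pi \Upsilon_k^s \calY^2 J_{1-s}(\eta_k)^2} > 0,
  \qquad k \in \mathbb{N}.
\end{equation}
For $f \in L^2(\Omega)$, it approximates $A^{-s}f$ by $R_h f \coloneqq \sum_{k=1}^K \psi_k\Psi_k$, where $\Psi_k \in \Vh$ is determined by
\begin{equation}\label{eq:reaction}
  (\nabla\Psi_k,\nabla v_h) + \Upsilon_k(\Psi_k,v_h) = (f,v_h)
  \qquad \forall v_h \in \Vh.
\end{equation}
Thus $R_h$ is the finite element version of $r(A)$, where
\[
  r(\lambda) \coloneqq \sum_{k=1}^K \frac{\psi_k}{\lambda+\Upsilon_k}.
\]

\begin{lemma}[rational approximation]
\label{lem:scalar}
Uniformly in $\lambda>0$, $\calY>0$, and $K \in \mathbb{N}$,
\begin{equation}\label{eq:scalar}
  \lambda^{-s}e^{-2\calY\sqrt\lambda}
  \lesssim \lambda^{-s}-r(\lambda)
  \lesssim \lambda^{-s}e^{-2\calY\sqrt\lambda} + (\calY/K)^{2s}.
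\end{equation}
In particular, $r(\lambda) \leq \lambda^{-s}$.
\end{lemma}

\begin{proof}
The properties of Bessel functions used below are in \cite[\S\S 10.5--10.7, 10.21, 10.25, 10.27, 10.30]{DLMF}. The function $r$ is a partial sum of the expansion
\begin{equation}\label{eq:ML}
  \sum_{k=1}^\infty \frac{\psi_k}{\lambda+\Upsilon_k}
  = \lambda^{-s}\,\frac{I_s(t)}{I_{-s}(t)},
  \qquad t \coloneqq \calY\sqrt\lambda.
\end{equation}
Such expansions are classical (see, for instance, \cite{IK}), but let us verify this one. By scaling, we may do so for $\calY=1$. The function
\[
  G(\zeta) \coloneqq \frac{\zeta^{-s}J_s(\zeta)}{\zeta^{s}J_{-s}(\zeta)}
\]
is a quotient of even entire functions, and $G(it)$ is the right-hand side of \eqref{eq:ML}. Since $-s>-1$, the denominator vanishes only at the simple zeros $\pm\eta_k$. The identities $J_sJ_{-s}'-J_s'J_{-s} = -2\sin(\pi s)/(\pi\zeta)$ and $J_{-s}'(\eta_k) = -J_{1-s}(\eta_k)$ show that the residue of $G$ at $\pm\eta_k$ is $\mp\psi_k/(2\eta_k)$. Next, as $|\zeta| \to \infty$ with $\operatorname{Re}\zeta \geq 0$,
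\begin{equation}\label{eq:hankel}
  J_\nu(\zeta) = \sqrt{\frac{2}{\pi\zeta}}
  \left( \cos\left(\zeta-\frac{\nu\pi}2-\frac\pi4\right)
  + o\big(e^{|\operatorname{Im}\zeta|}\big) \right).
\end{equation}
The right halves of the circles $|\zeta| = (m+\frac14-\frac s2)\pi$, $m \in \mathbb{N}$, stay at a distance of at least $\frac\pi2$ from the zeros of the cosine with $\nu=-s$. Since $G$ is even, it follows that $|G(\zeta)| \lesssim |\zeta|^{-2s}$ on these circles for large $m$. The integrals of $G(\zeta)/(\zeta-it)$ over them thus tend to zero, and the residue theorem gives $G(it) = \sum_k \psi_k/(t^2+\eta_k^2)$. This is \eqref{eq:ML}.

For any $\calY>0$, we may now write
\[
  \lambda^{-s}-r(\lambda)
  = \lambda^{-s}\left(1-\frac{I_s(t)}{I_{-s}(t)}\right)
  + \sum_{k>K}\frac{\psi_k}{\lambda+\Upsilon_k}.
\]
The term in parentheses equals $\frac2\pi\sin(\pi s)\mathsf{K}_s(t)/I_{-s}(t)$. It is positive and continuous, tends to $1$ as $t \downarrow 0$, and is asymptotic to $2\sin(\pi s)e^{-2t}$ as $t \uparrow \infty$. Hence it is comparable to $e^{-2t}$ on $(0,\infty)$. Finally, $\eta_k = (k-\frac s2-\frac14)\pi+o(1)$, so \eqref{eq:hankel} gives $\eta_k J_{1-s}(\eta_k)^2 \to 2/\pi$. Therefore $\psi_k/\Upsilon_k \lesssim \calY^{2s}k^{-1-2s}$, and the sum over $k>K$ lies between zero and a multiple of $(\calY/K)^{2s}$.
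\end{proof}

The next lemma is the central step. All that it uses about the nodes and weights is their positivity and the inequality $r(\lambda)\leq\lambda^{-s}$.

\begin{lemma}[finite element error]
\label{lem:fem}
For all $\calY>0$, $K \in \mathbb{N}$, and $f \in L^2(\Omega)$,
\[
  \|r(A)f-R_hf\| \lesssim r(h^{-2})\|f\| \leq h^{2s}\|f\|.
\]
\end{lemma}

\begin{proof}
Let $w_k \coloneqq (A+\Upsilon_k)^{-1}f$ and $e_k \coloneqq w_k-\Psi_k$. The eigenfunction expansion shows that $\|Aw_k\|$ and $\Upsilon_k\|w_k\|$ are at most $\|f\|$. So is $\Upsilon_k\|\Psi_k\|$, by \eqref{eq:reaction} with $v_h=\Psi_k$. Thus $\Upsilon_k\|e_k\| \leq 2\|f\|$.

Galerkin orthogonality, tested with $\xi \coloneqq \Pi_hw_k-\Psi_k$, reads $\Upsilon_k(e_k,\xi) = -\|\nabla\xi\|^2 \leq 0$. Hence $\|e_k\|^2 \leq (e_k,e_k-\xi) = (e_k,w_k-\Pi_hw_k)$, and \eqref{eq:ritz} gives $h^{-2}\|e_k\| \lesssim \|f\|$.

Adding the two bounds, we get $(h^{-2}+\Upsilon_k)\|e_k\| \lesssim \|f\|$, uniformly in $k$. Consequently,
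\[
  \|r(A)f-R_hf\| \leq \sum_{k=1}^K \psi_k\|e_k\|
  \lesssim \sum_{k=1}^K \frac{\psi_k}{h^{-2}+\Upsilon_k}\,\|f\|
  = r(h^{-2})\|f\| \leq h^{2s}\|f\|. \qedhere
\]
\end{proof}

\subsection{The scheme for the optimal control problem}

Take a nonnegative $\rho \in C_0^\infty(\mathbb{R}^d)$ with unit integral and support in the unit ball, and put $\rho_\varepsilon(x) \coloneqq \varepsilon^{-d}\rho(x/\varepsilon)$. As in \cite{OScontrol}, the discrete state is
\[
  \bS_h\bq \coloneqq R_h\mu_\varepsilon,
  \qquad
  \mu_\varepsilon \coloneqq \sum_{z\in\calD} q_z\,\rho_\varepsilon(\cdot-z)\big|_\Omega .
\]
The discrete optimal control $\bar\bq_h$ is the unique minimizer of $J(\bS_h\bq,\bq)$ over $\Qad$, and $\bar u_h \coloneqq \bS_h\bar\bq_h$. Since $\bS_h$ is linear, \eqref{eq:VI} holds with $(\bS_h,\bar u_h,\bar\bq_h)$ in place of $(\bS,\bar u,\bar\bq)$.

From now on we assume that
\begin{equation}\label{eq:parameters}
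  h \leq 1, \qquad \varepsilon \eqsim h, \qquad K \gtrsim \calY/h,
\end{equation}
all of which hold in \cite{OScontrol}. We leave $\calY>0$ free and record its effect through
\[
  \tau \coloneqq e^{-2\sqrt{\lambda_1}\,\calY}.
\]

\begin{proposition}[Dirac right-hand side]
\label{prop:state}
If \eqref{eq:parameters} holds, then $\|\bS-\bS_h\| \lesssim h^\sigma+\tau$.
\end{proposition}

\begin{proof}
For $\bq \in \mathbb{R}^\ell$, we split
\begin{equation}\label{eq:split}
  (\bS-\bS_h)\bq
  = (\bS\bq-A^{-s}\mu_\varepsilon)
  + (A^{-s}-r(A))\mu_\varepsilon
  + (r(A)-R_h)\mu_\varepsilon .
\end{equation}
Let $f \in L^2(\Omega)$, and extend $p \coloneqq A^{-s}f$ by zero. By \eqref{eq:S} and \eqref{eq:holder},
\[
  (\bS\bq-A^{-s}\mu_\varepsilon,f)
  = \sum_{z\in\calD} q_z \int_{\mathbb{R}^d} (p(z)-p(x))\rho_\varepsilon(x-z)\,\mathrm{d}x
  \lesssim \varepsilon^\sigma|\bq|\,\|f\|.
\]
The first term in \eqref{eq:split} therefore has norm $\lesssim h^\sigma|\bq|$, which also shows that $\|A^{-s}\mu_\varepsilon\| \lesssim |\bq|$. By Lemma~\ref{lem:scalar}, applied at each $\lambda_n \geq \lambda_1$, and Lemma~\ref{lem:fem}, the other two terms have norm
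\[
  \lesssim \tau\|A^{-s}\mu_\varepsilon\| + h^{2s}\|\mu_\varepsilon\|
  \lesssim (\tau+h^\sigma)|\bq|,
\]
because $\|\mu_\varepsilon\| \lesssim \varepsilon^{-d/2}|\bq|$.
\end{proof}

We can now prove the main result.

\begin{theorem}[error bounds]
\label{thm:main}
In the setting of Section~\ref{sec:introduction}, and under \eqref{eq:parameters},
\begin{equation}\label{eq:main}
  |\bar\bq-\bar\bq_h| + \|\bar u-\bS_h\bar\bq_h\|
  \lesssim h^{2s-\frac d2} + e^{-2\sqrt{\lambda_1}\,\calY}.
\end{equation}
The hidden constant depends only on $\Omega$, $s$, $\ell$, $\rho$, $J(\bar u,\bar\bq)/\alpha$, the shape regularity of the meshes, and the constants in \eqref{eq:parameters}. In particular, let $\theta \in (\frac d2-s,s]$ and $\gamma \coloneqq s+\theta-\frac d2$. Then
\begin{equation}\label{eq:rate}
  |\bar\bq-\bar\bq_h| + \|\bar u-\bS_h\bar\bq_h\| \lesssim h^{s+\theta-\frac d2}
\end{equation}
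whenever $\tau \lesssim h^\gamma$, and so whenever $\calY \geq \gamma|\log h|/(2\sqrt{\lambda_1})$.
\end{theorem}

\begin{proof}
Put $\be \coloneqq \bar\bq-\bar\bq_h$, $w \coloneqq \bar u-\bar u_h$, and $\bE \coloneqq \bS-\bS_h$. We add \eqref{eq:VI} with $\bq=\bar\bq_h$ to its discrete version with $\bq=\bar\bq$, and find
\[
  \alpha|\be|^2
  \leq (\bar u_h-u_\Omega,\bS_h\be) - (\bar u-u_\Omega,\bS\be)
  = -(w,\bS_h\be) - (\bar u-u_\Omega,\bE\be).
\]
Since $\bS_h\be = w-\bE\bar\bq$, this means that
\[
  \|w\|^2+\alpha|\be|^2
  \leq (w,\bE\bar\bq) - (\bar u-u_\Omega,\bE\be)
  \leq \|\bE\| \big( |\bar\bq|\,\|w\| + \|\bar u-u_\Omega\|\,|\be| \big).
\]
The Cauchy--Schwarz inequality in $\mathbb{R}^2$ then gives
\[
  \|w\|^2+\alpha|\be|^2 \leq \frac{2J(\bar u,\bar\bq)}{\alpha}\,\|\bS-\bS_h\|^2 .
\]
Proposition~\ref{prop:state} now yields \eqref{eq:main}, and \eqref{eq:rate} follows because $\gamma\leq\sigma$ and $h \leq 1$.
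\end{proof}

\begin{remark}[on the truncation parameter]
\label{rem:truncation}
For $\theta<s$, estimate \eqref{eq:rate} is the conclusion of \cite[Theorem 5]{OScontrol}, stated there for $\calY \eqsim 2s|\log h|$. Our condition $\tau \lesssim h^\gamma$ specifies the constant in that relation. It entails no loss of generality, for two reasons.

First, it is implicit in \cite{OScontrol}. The parameters there are taken so that $\|A^{-s}f-R_hf\| \lesssim h^{2s}\|f\|$; see \cite[Proposition 1]{OScontrol}. For $f=\varphi_1$, this bound, Lemma~\ref{lem:fem}, and the lower bound in \eqref{eq:scalar} force $\tau \lesssim h^{2s}$, which is more than we ask.

Second, the condition is necessary for \eqref{eq:rate} to hold for all data. Take $\bq=\bar\bq$ in \eqref{eq:split} and test with $\varphi_1$. The first and third terms are $\mathcal{O}(h^\sigma)$. By the lower bound in \eqref{eq:scalar}, the modulus of the second is $\gtrsim \tau|(A^{-s}\mu_\varepsilon,\varphi_1)|$, and $(A^{-s}\mu_\varepsilon,\varphi_1) = (\bar u,\varphi_1)+\mathcal{O}(h^\sigma)$. Moreover, $\bE\bar\bq = w-\bS_h\be$, and $\|\bS_h\|\lesssim1$ by Proposition~\ref{prop:state}. Altogether,
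\[
  \tau\,|(\bar u,\varphi_1)|
  \lesssim |\bar\bq-\bar\bq_h| + \|\bar u-\bar u_h\| + h^\sigma .
\]
Thus \eqref{eq:rate} implies $\tau \lesssim h^\gamma$ as soon as $(\bar u,\varphi_1) = \lambda_1^{-s}\sum_z \bar q_z\varphi_1(z)$ is nonzero. Since $\varphi_1$ has a strict sign in $\Omega$, this happens, for example, when every $a_z$ is positive.
\end{remark}

\end{document}
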